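# A SHORT CONVERGENCE PROOF FOR THE TWO-STEP MODULUS-BASED MATRIX SPLITTING METHOD FOR HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS OF $H_+$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Wu proved that the two-step modulus-based matrix splitting (TMMS) method converges for horizontal linear complementarity problems of $H_+$-matrices. They assume $H$-splittings of one matrix, $H$-compatible splittings of the other, and certain sign and scaled dominance conditions. We give a short proof of their theorem from the triangle inequality and Banach's fixed point theorem. It needs no case distinction, and it also proves that the solution exists and is unique. The same argument gives their theorem on the accelerated overrelaxation version for $\beta\ge 0$. For $\beta<0$ we show that their parameter condition is insufficient and prove a corrected one.

**Keywords** Horizontal linear complementarity problem, TMMS method, contraction, convergence.

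**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem $\mathrm{HLCP}(q,A,B)$ asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge 0,\qquad z^Tr=0. \tag{1.1}$$

The choice $B=I$ gives the linear complementarity problem (LCP).

Bai [1] introduced modulus-based matrix splitting methods for the LCP, and Zhang [10] gave a two-step version. Two refinements of the LCP theory are relevant here. Zhang and Ren [11] passed from $H$-compatible splittings to $H$-splittings, and Cvetković and Kostić [3] removed the ordering of the two relaxation parameters. Mezzadri and Galligani [8] carried the modulus-based methods over to (1.1). Zheng and Vong enlarged their convergence domain [12] and proposed the TMMS method [13]. Li and Wu [6] then obtained both refinements for the TMMS method, in their Theorems 2.3 and 2.4.

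The only earlier proofs of these two theorems that we know are those in [6]. They majorize the error of each half-step by a nonnegative iteration matrix and estimate its scaled norm. For this they quote the inequality $|X^{-1}|\le\langle X\rangle^{-1}$ for $H$-matrices [4], the diagonal scaling theorem for $M$-matrices [2], and a norm estimate of Hu [5]. The proof of Theorem 2.3 is divided into cases according to the size of the parameter matrix, and the existence of a solution is taken as known.

The purpose of this paper is to shorten the argument. We estimate a single row of the equation defining a half-step, so no bound on an inverse matrix is needed. One entrywise identity, (2.6) below, then replaces the case analysis. None of the three quoted results is invoked, and solvability becomes part of the conclusion.

We now fix the notation and prove the only lemma.

Absolute values, inequalities, maxima and minima of vectors and matrices are entrywise. We put $e=(1,\dots,1)^T$ and write $\rho(X)$ for the spectral radius. In the decomposition $X=D_X-L_X-U_X=D_X-C_X$, the matrices $D_X$, $L_X$ and $U_X$ are diagonal, strictly lower triangular and strictly upper triangular. The comparison matrix of $X$ is $\langle X\rangle=|D_X|-|C_X|$, and $X$ is strictly diagonally dominant (s.d.d.) if $\langle X\rangle e>0$.

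A nonsingular $M$-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. Its diagonal is positive, because $1=(XX^{-1})_{ii}\le x_{ii}(X^{-1})_{ii}$. We call $X$ an $H_+$-matrix if its diagonal is positive and $\langle X\rangle$ is a nonsingular $M$-matrix. A splitting $X=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix. It is $H$-compatible if $\langle M\rangle-|N|=\langle X\rangle$.

**Lemma 1.1.** *Let $F=P_1-Q_1=P_2-Q_2$ and $R$ be real $n\times n$ matrices, let $f\in\mathbb R^n$, and put*

$$\Delta_l=\langle P_l\rangle-|Q_l|-|R|,\qquad l=1,2.$$

*Suppose that $\Delta_1d>0$ and $\Delta_2d>0$ for some vector $d>0$. Then the maps*

$$T_l(x)=P_l^{-1}(Q_lx+R|x|+f)$$

*are well defined, the equation $Fx=R|x|+f$ has exactly one solution $x^*$, and the iteration $x^{(k+1)}=T_2(T_1(x^{(k)}))$ converges to $x^*$ for every $x^{(0)}$.*

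**Proof.** Put $\|v\|=\max_i|v_i|/d_i$. By hypothesis $\langle P_l\rangle d>0$, and there is $\theta\in[0,1)$ with $(|Q_l|+|R|)d\le\theta\langle P_l\rangle d$ for both $l$. Given $v$, choose $i$ with $|v_i|=\|v\|d_i$. Since $|v_j|\le\|v\|d_j$ for all $j$, the triangle inequality gives

$$|(P_lv)_i|\ge\|v\|\,(\langle P_l\rangle d)_i. \tag{1.2}$$

In particular, $P_l$ is nonsingular. For $v=T_l(x)-T_l(y)$ we also have

$$|P_lv|\le(|Q_l|+|R|)\,|x-y|\le\theta\|x-y\|\,\langle P_l\rangle d.$$

Comparing row $i$ with (1.2) yields $\|T_l(x)-T_l(y)\|\le\theta\|x-y\|$.

The fixed points of either map are exactly the solutions of $Fx=R|x|+f$. By Banach's theorem there is exactly one, $x^*$, and $\|x^{(k)}-x^*\|\le\theta^{2k}\|x^{(0)}-x^*\|$. □

Choosing a largest component is the classical device for diagonally dominant matrices (see Varah [9]), and the contraction estimate above is a nonlinear form of Hu's estimate [5]. Deducing unique solvability from a convergent iteration is also familiar for absolute value equations; see, for example, [7].

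## 2. The TMMS method

We begin by recalling the method of [13]. Fix $\gamma>0$ and a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_{jj})$, and write

$$G=(g_{ij})=B\Omega.$$

The formulas

$$z=\gamma^{-1}(|x|+x),\qquad r=\gamma^{-1}\Omega(|x|-x) \tag{2.1}$$

define a continuous bijection from $\mathbb R^n$ onto the set of pairs with $z,r\ge0$ and $z^Tr=0$. Its inverse is $x=\frac\gamma2(z-\Omega^{-1}r)$. As in [8], this substitution turns (1.1) into

$$(A+G)x=(G-A)|x|-\gamma q. \tag{2.2}$$

**The TMMS method [13].** For $l=1,2$, choose splittings $A=M_{A_l}-N_{A_l}$ and $B=M_{B_l}-N_{B_l}$, and put

$$P_l=M_{A_l}+M_{B_l}\Omega,\qquad Q_l=N_{A_l}+N_{B_l}\Omega.$$

Given $x^{(0)}\in\mathbb R^n$, solve for $k=0,1,\dots$

$$\begin{cases}P_1x^{(k+\frac12)}=Q_1x^{(k)}+(G-A)|x^{(k)}|-\gamma q,\\[2pt] P_2x^{(k+1)}=Q_2x^{(k+\frac12)}+(G-A)|x^{(k+\frac12)}|-\gamma q,\end{cases} \tag{2.3}$$

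and obtain $(z^{(k)},r^{(k)})$ from $x^{(k)}$ by (2.1).

The two-step modulus-based accelerated overrelaxation (TMAOR) method is the special case

$$M_{X_1}=\frac1\alpha(D_X-\beta L_X),\qquad M_{X_2}=\frac1\alpha(D_X-\beta U_X),\qquad X=A,B.$$

The iteration (2.3) is that of Lemma 1.1 with $F=A+G$, $R=G-A$ and $f=-\gamma q$. In each theorem below it therefore suffices to find $d>0$ with $\Delta_ld>0$ for $l=1,2$. We start with the main result, which contains [6, Theorem 2.3].

**Theorem 2.1.** *Suppose that $A$ and $B$ are $H_+$-matrices and that the following hold for $l=1,2$.*

(1) *For $i\ne j$, we have $|b_{ij}|\omega_{jj}\le|a_{ij}|$, and $b_{ij}$ has the sign of $a_{ij}$ whenever $b_{ij}\neq0$.*

(2) *The splitting $A=M_{A_l}-N_{A_l}$ is an $H$-splitting, and $B=M_{B_l}-N_{B_l}$ is $H$-compatible.*

(3) *With $S_l=\langle M_{A_l}\rangle-|N_{A_l}|$, there is a positive diagonal matrix $D$, independent of $l$, such that $S_lD$ is s.d.d. and*

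$$\Big[D_A-\tfrac12D^{-1}\big(\langle A\rangle+S_l\big)D\Big]e<D_B\Omega e. \tag{2.4}$$

*Then the $\mathrm{HLCP}(q,A,B)$ has exactly one solution, the TMMS method is well defined, and $(z^{(k)},r^{(k)})$ tends to that solution for every $x^{(0)}\in\mathbb R^n$.*

**Proof.** In each of the four splittings, (2) gives $|m_{ii}|>|n_{ii}|$. Since $m_{ii}-n_{ii}>0$, this forces $m_{ii}>0$. Hence $\langle P_l\rangle\ge\langle M_{A_l}\rangle+\langle M_{B_l}\rangle\Omega$. Together with $|Q_l|\le|N_{A_l}|+|N_{B_l}|\Omega$ and $H$-compatibility, this gives

$$\langle P_l\rangle-|Q_l|\ge S_l+\langle G\rangle. \tag{2.5}$$

Next we have the identity

$$\langle G\rangle-|G-A|=\langle A\rangle-2E,\qquad E=\max\{D_A-D_G,\,0\}. \tag{2.6}$$

Off the diagonal it says $|g_{ij}|+|a_{ij}-g_{ij}|=|a_{ij}|$, which holds because $g_{ij}$ lies between $0$ and $a_{ij}$ by (1). On the diagonal it says $t+|t|=2\max\{t,0\}$ for $t=a_{ii}-g_{ii}$.

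Put $d=De$ and $s=(\langle A\rangle+S_l)d$. Since $S_lD$ is s.d.d. with positive diagonal, $S_ld>0$. The triangle inequality gives $\langle A\rangle\ge S_l$, so $s>0$. Multiplying (2.4) on the left by $2D$ gives $s>2(D_A-D_G)d$. These two bounds together say $s>2Ed$. Thus, by (2.5) and (2.6),

$$\Delta_ld\ge s-2Ed>0,$$

and Lemma 1.1 applies. □

**Remark 2.1.** In [6], condition (2.4) is stated with $\min\{\langle A\rangle+S_1,\langle A\rangle+S_2\}$ in place of $\langle A\rangle+S_l$. That condition implies (2.4) for both $l$. It is also assumed there that the matrices $M_{A_l}+\Omega M_{B_l}$ are $H_+$-matrices, which we do not need. So Theorem 2.1 gives [6, Theorem 2.3] in full. When $S_1=S_2=\langle A\rangle$, it gives the theorem of Zheng and Vong quoted as [6, Theorem 2.1].

**Remark 2.2.** The matrix $\Delta_1$ and the bound (2.5) also occur in [6]. There $|G-A|$ is evaluated as $\langle G\rangle-\langle A\rangle$ in one case and as $|A|-|G|$ in the other. These formulas require $D_G\ge D_A$ and $D_G\le D_A$, respectively. The hypotheses allow both to fail, for instance when $A=M_{A_l}=2I$, $B=M_{B_l}=I$ and $\Omega=\operatorname{diag}(1,3)$. The two computations must then be combined row by row. Identity (2.6) covers all such configurations at once.

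We turn to the TMAOR method. For $\beta\ge0$ we have $|\beta|+|\alpha-\beta|=\max\{\alpha,2\beta-\alpha\}$, so in that range the next result is [6, Theorem 2.4].

**Theorem 2.2.** *Suppose that $A$ and $B$ are $H_+$-matrices, $\Omega\ge D_AD_B^{-1}$ and $|C_B|\Omega\le|C_A|$. Put*

$$J=(D_A+D_B\Omega)^{-1}(D_B\Omega+|C_A|).$$

*If $\alpha>0$ and $\beta\in\mathbb R$ satisfy*

$$\big(|\beta|+|\alpha-\beta|\big)\,\rho(J)<\min\{1,\alpha\}, \tag{2.7}$$

*then the conclusions of Theorem 2.1 hold for the TMAOR method.*

**Proof.** Put $\kappa=|\beta|+|\alpha-\beta|\ge\alpha$ and $\mu=\min\{1,\alpha\}$. With $F=A+G$,

$$\alpha P_1=D_F-\beta L_F,\qquad \alpha Q_1=(1-\alpha)D_F+(\alpha-\beta)L_F+\alpha U_F,$$

and $L_F$ and $U_F$ change places for $l=2$. The hypotheses say that $g_{ii}\ge a_{ii}$, and that $|g_{ij}|\le|a_{ij}|$ for $i\ne j$. So for both $l$ and for $i\neq j$,

$$\begin{aligned}\alpha(\Delta_l)_{ii}&=(1-|1-\alpha|)(a_{ii}+g_{ii})-\alpha(g_{ii}-a_{ii})=2\mu(a_{ii}+g_{ii})-2\alpha g_{ii},\\ \alpha(\Delta_l)_{ij}&\ge-\kappa\big(|a_{ij}+g_{ij}|+|a_{ij}-g_{ij}|\big)=-2\kappa|a_{ij}|.\end{aligned}$$

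As $\alpha\le\kappa$, it follows that $\alpha\Delta_l\ge2D_F(\mu I-\kappa J)$. By (2.7), the series $d=\sum_{k\ge0}(\kappa J/\mu)^ke$ converges. Since $J\ge0$, we have $d\ge e$. Finally $(\mu I-\kappa J)d=\mu e$, so $\alpha\Delta_ld\ge2\mu D_Fe>0$, and Lemma 1.1 applies. □

**Remark 2.3.** The parameter condition printed in [6, Theorem 2.4] is

$$0<\max\{\alpha,2\beta-\alpha\}\,\rho(J)<\min\{1,\alpha\},$$

with no explicit restriction on the sign of $\beta$. It must be read with the customary convention $\beta\ge0$. Indeed, take

$$A=B=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\Omega=I,\qquad q=0,\qquad\alpha=1,\qquad\beta=-4.$$

The matrix hypotheses hold, and the printed condition reads $0<3/4<1$. However, (2.3) becomes

$$x^{(k+1)}=\begin{pmatrix}-1&5/2\\1/2&0\end{pmatrix}\begin{pmatrix}0&1/2\\5/2&-1\end{pmatrix}x^{(k)}=\begin{pmatrix}25/4&-3\\0&1/4\end{pmatrix}x^{(k)}.$$

Thus $z^{(k)}$ is unbounded for $x^{(0)}=(1,0)^T$. Condition (2.7) is sufficient for either sign of $\beta$.
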